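\documentclass[envcountsame]{llncs}
\usepackage{a4wide}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{xspace}

\newcommand{\ea}{(1+1)~EA\xspace}
\newcommand{\onemax}{\ensuremath{\mathsf{OneMax}}\xspace}
\newcommand{\pmut}{\ensuremath{\mathsf{pmut}_{\beta}}\xspace}
\newcommand{\fmut}{\ensuremath{\mathsf{fmut}_{\beta}}\xspace}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\pr}{\mathsf{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\renewenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Evolutionary Algorithms and Linear Functions:\\ The Exact Price of Heavy-Tailed Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Heavy-tailed mutation operators help evolutionary algorithms to leave local optima. Their cost on easy problems is less well understood. The classical $\Theta(n\log n)$ run time of the (1+1) Evolutionary Algorithm (EA) on linear functions is known only for operators that flip few bits on average. This excludes the power laws with exponent $\beta\le 2$ that are commonly used.

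We remove every assumption on the tail. Consider any unbiased mutation operator, and let $p_1>0$ be the probability that it flips exactly one bit. We prove that the \ea optimizes every linear function in expected time $\mathcal{O}(n\log n/p_1)$, with an absolute constant. If $p_1=n^{-o(1)}$, the bound improves to $(1+o(1))\,n\ln n/p_1$. This matches the known lower bound whenever flips of exactly $n-1$ bits have probability $o(p_1)$.

In particular, for every $\beta>1$ the operator \pmut of Friedrich, G\"obel, Quinzan and Wagner has run time $(1\pm o(1))\,\zeta(\beta)\,n\ln n$ on every linear function. We also show that the dynamic \ea of Jansen and Wegener has run time $\Theta(n\log^2 n)$ on every linear function, where their upper bound was $\mathcal{O}(n^2\log n)$.
\end{abstract}

\section{Introduction}

The choice of a mutation operator for the \ea involves a trade-off. Large mutations cross valleys in the fitness landscape, but they can also undo earlier progress. The standard test for the second effect is the class of \emph{linear functions}. On such a function, a mutation that repairs one important bit is accepted even if it damages many less important ones.

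For the uniform mutation operator, which flips each bit independently with probability $c/n$, this effect is well understood. Droste et al.~\cite{DJW02} prove a run time of $\Theta(n\log n)$ on all linear functions for $c=1$. The search for simpler proofs and better constants drove much of the development of drift analysis~\cite{HY04,Jag11,DJW12}. Doerr and Goldberg~\cite{DG13} extend the bound to every constant $c$, and Witt~\cite{Witt13} shows that the run time is $(1\pm o(1))\frac{e^c}{c}n\ln n$. This can be written as $(1\pm o(1))\,n\ln n/p_1$, with $p_1$ the probability of flipping exactly one bit.

Several other operators make large mutations far more likely. Jansen and Wegener~\cite{JW06} cycle through the mutation rates $1/n,2/n,4/n,\dots$ Doerr et al.~\cite{DLMN17} draw the rate from a power law with exponent $\beta$, and they recommend $\beta=1.5$ for the resulting operator \fmut. Friedrich, G\"obel, Quinzan and Wagner~\cite{FGQW18} introduce the operator \pmut, which flips exactly $k\in\{1,\dots,n\}$ bits with probability proportional to $k^{-\beta}$. They use its largest jumps to obtain approximation guarantees for submodular maximization. As evidence that these jumps do little harm on easy problems, they prove an $\mathcal{O}(n\log n)$ bound for \onemax. On \onemax, however, an accepted mutation never increases the distance to the optimum.

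The work closest to ours is that of Doerr, Janett and Lengler~\cite{DJL24}. They extend the formula of Witt to unbiased operators with a small expected number of flipped bits, for instance with bounded mean and $p_1=\Theta(1)$. This covers power laws with $\beta>2$. For $1<\beta\le2$, to the best of our knowledge, not even an $\mathcal{O}(n\log n)$ bound was known.

The process does behave differently in this range. Suppose that the weights are $2^{n-1},\dots,2,1$ and that only the heaviest bit is wrong. For $\beta<2$, the mutation of \pmut that repairs this bit flips $\Omega(n)$ further bits with constant probability, and it is accepted. Thus the \ea is thrown from distance one to linear distance. We show that such events never affect the leading term of the run time.

\subsubsection*{A Bound for All Unbiased Operators}
In Section~\ref{sec:general} we prove that the \ea with \emph{any} unbiased operator optimizes \emph{any} linear function in expected time
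\[
\bigo{\frac{n\log n}{p_1}}
\]
(Theorem~\ref{thm:general}). The constant does not depend on the operator, the weights or the initial solution, and the only assumption is $p_1>0$. The proof extends to operators that change periodically (Theorem~\ref{thm:cyclic}).

Like Doerr and Goldberg~\cite{DG13} and Witt~\cite{Witt13}, we use a potential that depends on the fitness function. From Witt we take the idea of following the true weights until they reach a cap. We add two ingredients. The first is to charge each damaged bit to the repaired bits in proportion to their weights. The resulting caps are controlled by the mean number of flips alone. The second is that an operator with a large mean also repairs the heaviest bits quickly. Once these bits are safe, they cause large mutations to be rejected, and this lowers the effective mean.

\subsubsection*{The Leading Constant}
Our main result is in Section~\ref{sec:sharp}. We show that the expected run time is at most
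\[
\frac{n}{p_1}\left(\ln n+\bigo{(\ln n)^{2/3}+\ln\frac1{p_1}}\right),
\]
again for every unbiased operator and every linear function (Theorem~\ref{thm:sharp}). A lower bound of Doerr, Janett and Lengler~\cite{DJL24} then gives the run time $(1\pm o(1))\,n\ln n/p_1$ whenever $p_1=n^{-o(1)}$ and flips of exactly $n-1$ bits have probability $o(p_1)$. In other words, the only price of a heavy tail is the probability that it takes away from single bit-flips.

In Section~\ref{sec:operators} we apply these bounds to the operators discussed above. Table~\ref{tab:bounds} compares the results with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
mutation & previous upper bound & this paper\\
\midrule
\pmut, $1<\beta\le2$ & $\mathcal{O}(n\log n)$ on \onemax~\cite{FGQW18} & $(1\pm o(1))\,\zeta(\beta)\,n\ln n$\\
\fmut, $1<\beta\le2$ & $\mathcal{O}(n\log n)$ on \onemax~\cite{DLMN17} & $(1\pm o(1))\,c_\beta\,n\ln n$\\
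rate $c/n$, $1\le c=o(\log n)$ & $\mathcal{O}(\frac{e^c}{c}n\log n+e^{2c}n)$~\cite{Witt13} & $(1\pm o(1))\frac{e^c}{c}\,n\ln n$\\
cyclic rates & $\mathcal{O}(n^2\log n)$~\cite{JW06} & $\Theta(n\log^2n)$\\
any unbiased operator & requires a small mean~\cite{DJL24} & $\mathcal{O}(n\log n/p_1)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Expected run time of the \ea on linear functions. The last column holds for every linear function with non-zero weights. The constant $c_\beta$ is given in Corollary~\ref{cor:operators}.}
\label{tab:bounds}
\end{table}

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $z^+=\max\{z,0\}$. For a vector $a\in\mathbb{R}^n$ and a set $S\subseteq[n]$, we write $a(S)=\sum_{i\in S}a_i$. We assume $n\ge2$. All constants hidden in $\mathcal{O}(\cdot)$ in Sections~\ref{sec:general} and~\ref{sec:sharp} are absolute.

\subsection{The \ea and Unbiased Mutations.}

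An \emph{unbiased mutation operator} is given by a probability distribution $(p_0,\dots,p_n)$, which may depend on $n$. It draws $k$ with probability $p_k$ and flips a uniformly random set $R\subseteq[n]$ of $k$ positions. Every unary unbiased operator in the sense of Lehre and Witt~\cite{LW12} has this form~\cite{DDY20}. Algorithm~\ref{alg:ea} shows the \ea with such an operator. Its \emph{run time} is the number of iterations until the current solution is optimal. Our upper bounds hold for every initial solution.

\begin{algorithm}[t]
\caption{The \ea with an unbiased mutation operator}
\label{alg:ea}
draw $x\in\{0,1\}^n$ uniformly at random\;
\For{$t=1,2,\dots$}{
draw $k$ with probability $p_k$\;
draw $R\subseteq[n]$ uniformly among the sets of size $k$\;
obtain $y$ from $x$ by flipping the positions in $R$\;
\lIf{$f(y)\ge f(x)$}{$x\gets y$}
}
\end{algorithm}

We write $\pr_k$ and $\E_k$ when $R$ is a uniformly random set of size $k$. We assume $p_1>0$, and we let $q=p_1/n$ be the probability of one specified single bit-flip. For $0\le m<n$ we define
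\[
\rho(m)=\pr\bigl(R\cap[m+1]=\{m+1\}\bigr).
\]
By symmetry, this is the probability that one specified position is flipped while $m$ other specified positions are not. Hence
\[
1\ge\rho(0)\ge\rho(1)\ge\dots\ge\rho(n-1)=q .
\]

\subsection{Linear Functions.}

A linear function has the form $f(x)=\sum_{i=1}^n w_ix_i$, where as usual the weights are non-zero reals. The algorithm is invariant under permuting positions and under exchanging the two values at a position. We may therefore assume
\[
w_1\ge w_2\ge\dots\ge w_n>0 .
\]
We identify a solution with its set $X=\{i:x_i=0\}$ of \emph{wrong} positions. The \ea minimizes $w(X)$, the offspring of $X$ is the symmetric difference $X\triangle R$, and the optimum is $X=\emptyset$. For a vector $a$ we define the \emph{gain}
\[
Z_a=a(X)-a(X\triangle R)=a(R\cap X)-a(R\setminus X).
\]
The offspring is accepted on the event $\acc=\{Z_w\ge0\}$. Thus one iteration decreases $a(X)$ by $Z_a\one_\acc$, and $w(X)$ never increases.

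\subsection{Chernoff Bounds.}

The Chernoff bounds (see, e.g., Mitzenmacher and Upfal~\cite[Chapter~4]{MU05}) remain valid for sampling without replacement, by Hoeffding~\cite[Theorem~4]{Hoe63}. We need the following two instances.

\begin{lemma}[Chernoff, Hoeffding]
\label{lem:chernoff}
Let $a\in[0,\tau]^n$ and $\mu=\E_k[a(R)]$. Then $\pr_k(a(R)\le3\mu/4)\le e^{-\mu/(32\tau)}$, and $\pr_k(a(R)\ge s)\le2^{-s/\tau}$ for all $s\ge6\mu$.
\end{lemma}

\subsection{The Multiplicative Drift Theorem.}

We denote by $X_t$ the solution after $t$ iterations. The \emph{drift} of a function $\Phi$ is the expected decrease of $\Phi(X_t)$ in one iteration, given the past.

\begin{theorem}[Doerr et al.~\cite{DJW12}]
\label{thm:drift}
Let $\Phi$ be a non-negative function on solutions, let $T$ be a stopping time, and let $s,\delta>0$ with $\Phi(X_0)\ge s$. Suppose that for all $t<T$ we have $\Phi(X_t)\ge s$ and the drift is at least $\delta\,\Phi(X_t)$. Then $\E[T]\le(1+\ln(\Phi(X_0)/s))/\delta$.
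\end{theorem}

This is the usual statement, applied to the process $\Phi(X_t)\one_{\{t<T\}}$.

\section{A General Upper Bound}
\label{sec:general}

\subsection{A potential function.}

Single bit-flips give $w(X)$ a drift of at least $q\,w(X)$. This alone is not enough, because $w_1/w_n$ can be exponentially large. We construct weights $g$ with a small sum that accepted mutations increase only slightly. For now we consider only mutations that avoid the $m$ heaviest positions.

\begin{lemma}
\label{lem:potential}
Let $0\le m<n$, $\theta\ge w_n$ and $\lambda>0$. Set $J=[n]\setminus[m]$ and $\Gamma=\exp(2\rho(m)/\lambda)$. There is a vector $g$, zero on $[m]$ and positive on $J$, with the following properties.
\begin{enumerate}[(1)]
\item For $i\in J$ we have $g_i=w_i/\theta$ if $w_i\le\theta$, and $g_i\ge1$ if $w_i\ge\theta$.
\item For $i\in J$ we have $\sum_{j\ge i}g_j\le(n-i+1)\,\Gamma$.
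\item For every solution $X$ we have $\E\bigl[(-Z_g)^+\,\one_\acc\,\one_{\{R\subseteq J\}}\bigr]\le\lambda\,g(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $i,j\in J$ define
\[
A_{ij}=\sum_{S:\ \{i,j\}\subseteq S\subseteq J}\frac{\pr(R=S)}{w(S)} .
\]
Let $i'>i$ with $i'\ne j$. Exchanging $i$ and $i'$ maps the sets in the sum for $A_{ij}$ bijectively to those in the sum for $A_{i'j}$. It preserves their probabilities and does not increase their weights. Hence $A_{ij}\le A_{i'j}$, and the same holds in the second index. For $m<i<n$ let $a_i=w_iA_{in}$. Since $\sum_{i\in S}w_i/w(S)=1$, we have
\begin{equation}
\label{eq:column}
\sum_{m<i<n}a_i\le\pr(n\in R\text{ and }R\subseteq J)=\rho(m).
\end{equation}

We define $g_n,g_{n-1},\dots,g_{m+1}$ in this order, and we write $G_i=\sum_{j\ge i}g_j$. If $w_i\le\theta$, let $g_i=w_i/\theta$. Otherwise $i<n$, and we let
\[
g_i=\min\left\{\frac{w_i}{w_{i+1}}\,g_{i+1},\ \ 1+\frac{2a_i}{\lambda}\,G_{i+1}\right\}.
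\]
We call $i$ \emph{capped} if the second term is strictly smaller than the first. The ratios $r_i=g_i/w_i$ satisfy $r_i\le r_{i+1}$, with strict inequality exactly when $i$ is capped.

\emph{(1)} Let $w_i>\theta$. The first term of the minimum equals $w_i/\theta$ if $w_{i+1}\le\theta$. Otherwise it is at least $g_{i+1}$, which is at least $1$ by induction. So both terms are at least $1$.

\emph{(2)} We have $G_n\le1$ and $G_i\le1+(1+2a_i/\lambda)G_{i+1}$ for $m<i<n$. By induction, $G_i\le(n-i+1)\prod_{i\le j<n}(1+2a_j/\lambda)$. The product is at most $\Gamma$ by~\eqref{eq:column}.

\emph{(3)} Let $R\subseteq J$ be non-empty and accepted, and let $U=R\cap X$. Acceptance means $w(U)\ge w(R\setminus X)$, and so $w(U)\ge w(R)/2>0$. We split the damage among the repaired positions by writing
\[
g(R\setminus X)=\sum_{i\in U}\ \sum_{j\in R\setminus X}\frac{w_i\,g_j}{w(U)} .
\]
Fix $i\in U$. If $r_j\le r_i$, then $w_ig_j\le g_iw_j$. The terms with $r_j\le r_i$ therefore add up to at most $g_i\,w(R\setminus X)/w(U)\le g_i$. Subtracting $g(U)$, we obtain
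\[
(-Z_g)^+\le\sum_{i\in U}\ \sum_{j\in R:\ r_j>r_i}\frac{2w_i\,g_j}{w(R)} .
\]
It follows that the expectation in (3) is at most
\[
\sum_{i\in X\cap J}2w_i\sum_{j\in J:\ r_j>r_i}A_{ij}\,g_j .
\]
Consider an $i$ for which the inner sum is not empty, and let $c\ge i$ be the first capped position from $i$ onwards. Then $r_c=r_i$, and the inner sum ranges over $j>c$. For these $j$ we have $A_{ij}\le A_{cj}\le A_{cn}=a_c/w_c$. The contribution of $i$ is thus at most
\[
\frac{w_i}{w_c}\cdot2a_c\,G_{c+1}\le\frac{w_i}{w_c}\cdot\lambda g_c=\lambda g_i .
\]
Summing over $i$ gives the claim.
\end{proof}

\subsection{Heavy positions are repaired quickly.}

For heavy-tailed operators $\rho(0)$ is much larger than $q$, so one application of Lemma~\ref{lem:potential} with $\lambda<q$ gives a useless value of $\Gamma$. Instead we proceed in stages, and in each stage $\rho$ varies by a factor of at most two. We measure progress with the thresholds
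\[
\theta_0=\infty,\qquad\theta_m=4n^2w_{m+1}\quad(0<m<n),\qquad\theta_n=w_n .
\]

\begin{lemma}
\label{lem:stage}
Let $0\le m<m'\le n$ satisfy $\rho(m'-1)\ge\rho(m)/2$. From any solution with $w(X)<\theta_m$, the \ea reaches a solution with $w(X)<\theta_{m'}$ in expected time $\mathcal{O}(\log n/\rho(m))$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{m'}$. The positions after $m'$ have total weight at most $\theta/(4n)$.

We first estimate the progress from a solution $X$ with $w(X)\ge\theta$. Let $h$ be a non-negative vector such that, for all $i\in X$ and all $i>m'$, we have $h_i=w_i/\theta$ if $w_i\le\theta$ and $h_i\ge1$ otherwise. Then $h(X)\ge1$. We claim that
\begin{equation}
\label{eq:repair}
\E\bigl[Z_h^+\one_\acc\bigr]\ge\tfrac14\,\rho(m'-1)\,h(X).
\end{equation}
The positions $i\in X$ with $w_i\le\theta/(2n)$ contribute at most $1/2\le h(X)/2$ to $h(X)$. Every other $i\in X$ has $i\le m'$ and $h_i\ge1/(2n)$. For such an $i$, the event $R\cap[m']=\{i\}$ has probability $\rho(m'-1)$. On this event the offspring is accepted, and $Z_h\ge h_i-1/(4n)\ge h_i/2$. These events are disjoint, and \eqref{eq:repair} follows.

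We now use two phases. Either phase is stopped as soon as $w(X)<\theta$.

\emph{(Phase 1)} This phase lasts until $w(X)<w_m$, and it is skipped if $m=0$. By~\eqref{eq:repair} with $h=w/\theta$, the drift of $w(X)$ is at least $\rho(m)\,w(X)/8$. Initially $w(X)<4n^2w_m$. By Theorem~\ref{thm:drift}, the phase has expected length $\mathcal{O}(\log n/\rho(m))$.

\emph{(Phase 2)} From now on $X\cap[m]=\emptyset$, and every mutation that meets $[m]$ is rejected. Let $g$ be the vector of Lemma~\ref{lem:potential} for $m$, $\theta$ and $\lambda=\rho(m)/16$. Inequality~\eqref{eq:repair} with $h=g$ and Lemma~\ref{lem:potential}(3) show that the drift of $g(X)$ is at least
\[
\left(\frac{\rho(m)}8-\frac{\rho(m)}{16}\right)g(X)=\frac{\rho(m)}{16}\,g(X).
\]
During the phase we have $1\le g(X)\le e^{32}n$. Theorem~\ref{thm:drift} again gives expected length $\mathcal{O}(\log n/\rho(m))$.
\end{proof}

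The bounds for consecutive stages grow geometrically, so the last one dominates.

\begin{lemma}
\label{lem:prefix}
Let $1\le m\le n$. From any solution, the \ea reaches a solution with $w(X)<\theta_m$ in expected time $\mathcal{O}(\log n/\rho(m-1))$.
\end{lemma}

\begin{proof}
Let $m_0=0$. While $m_s<m$, let $m_{s+1}$ be the largest $m'\le m$ with $\rho(m'-1)\ge\rho(m_s)/2$. Then $m_{s+1}>m_s$. If $m_{s+1}<m$, maximality gives $\rho(m_{s+1})<\rho(m_s)/2$. Moreover, $\rho(m_s)\ge\rho(m-1)$ whenever $m_s<m$. Hence $\sum_{s:\,m_s<m}1/\rho(m_s)\le2/\rho(m-1)$. We conclude by applying Lemma~\ref{lem:stage} to each pair $(m_s,m_{s+1})$ in turn.
\end{proof}

\begin{theorem}
\label{thm:general}
Consider any unbiased mutation operator with $p_1>0$. On every linear function, the \ea has expected run time $\mathcal{O}(n\log n/p_1)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:prefix} with $m=n$. We have $\rho(n-1)=p_1/n$, and $w(X)<w_n$ holds only for $X=\emptyset$.
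\end{proof}

\subsection{Cyclic mutation rates.}

A \emph{cyclic schedule} of period $\ell$ uses $\ell$ unbiased operators in a fixed cyclic order. Its \emph{average operator} $(\bar p_0,\dots,\bar p_n)$ is the uniform mixture of these operators.

\begin{theorem}
\label{thm:cyclic}
Consider a cyclic schedule of period $\ell$ with $\bar p_1>0$. On every linear function, the \ea has expected run time $\mathcal{O}(n(\log n+\ell)/\bar p_1)$.
\end{theorem}

\begin{proof}
Let $\rho$ refer to the average operator, and let $\rho_t$ refer to the operator applied to $X_t$. We show that Lemma~\ref{lem:stage} holds with $\log n+\ell$ in place of $\log n$, wherever in the cycle the stage starts. The theorem then follows as above.

In Phase 2 we apply Lemma~\ref{lem:potential} to the average operator with $\lambda=\rho(m)/(16\ell)$, so that $g(X)\le e^{32\ell}n$. The random variable in Lemma~\ref{lem:potential}(3) is non-negative. Under each single operator, its expectation is therefore at most $\ell\lambda\,g(X)=\rho(m)\,g(X)/16$. Inequality~\eqref{eq:repair} holds for each single operator, with $\rho_t$ in place of $\rho$. Let $Y_t=g(X_t)$ during the phase and $Y_t=0$ afterwards. Then
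\[
\E[Y_{t+1}]\le\exp\left(\frac{\rho(m)}{16}-\frac{\rho_t(m'-1)}{4}\right)\E[Y_t].
\]
Over any $\ell$ consecutive iterations, these factors multiply to at most $e^{-\ell\rho(m)/16}$. Since $Y_t\ge1$ during the phase, it lasts more than $s\ell$ iterations with probability at most $n\,e^{32\ell-s\ell\rho(m)/16}$, for every integer $s\ge0$. Its expected length is thus $\mathcal{O}(\ell+(\log n+\ell)/\rho(m))$, and the first term can be dropped because $\rho(m)\le1$. The same calculation applies to Phase 1 with the potential $w(X)/w_m<4n^2$, which never increases.
\end{proof}

\section{The Leading Constant}
\label{sec:sharp}

By Lemma~\ref{lem:prefix}, the stages with $\rho(m)\gg q$ take negligible time. However, they do not make the heaviest positions safe. Waiting for this, as in Phase 1 above, may already take about $(\ln n)/q$ iterations. To obtain the leading constant we must follow the light positions while large mutations are still being accepted.

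\subsection{Large mutations pay for their damage.}
\label{sec:large}

In this subsection $n$ is sufficiently large, $p_1\ge1/n$, and $1\le m<n$ is fixed. Let $J=[n]\setminus[m]$ and $L=64\ln n$. We cut the weights at the level $\tau=w_m/2$, and we define
\[
v_i=\min\{w_i,\tau\},\qquad u_i=w_i-v_i,\qquad M=v([n]).
\]
Note that $m\tau\le M\le n\tau$ and $w(J)\le2M$. We first show that $w(X)$ quickly falls to within a logarithmic factor of $M$.

\begin{lemma}
\label{lem:descent}
If $w(X)\ge20LM$, then the drift of $w(X)$ is at least $\rho(m-1)\,w(X)/4$.
\end{lemma}

\begin{proof}
For $i\in X\cap[m]$, let $\mathcal{E}_i$ be the event that $R\cap[m]=\{i\}$ and $|R|-1\le2Ln/m$. The size condition always holds for $m=1$. For $m\ge2$ and $k-1>2Ln/m$ we have
\[
\pr_k\bigl(R\cap[m]=\{i\}\bigr)\le\left(1-\frac{k-1}{n-1}\right)^{m-1}\le e^{-L}\le\frac q2 .
\]
Hence $\pr(\mathcal{E}_i)\ge\rho(m-1)/2$.

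Next, $\E[w(R\cap J)\mid\mathcal{E}_i]\le8LM/m$. Indeed, if $m\le n/2$, each position of $J$ is flipped with conditional probability at most $4L/m$, and $w(J)\le2M$. If $m>n/2$, at most $4L$ positions of $J$ are flipped, and each has weight at most $2\tau\le2M/m$.

The events $\mathcal{E}_i$ are disjoint, so Jensen's inequality gives
\[
\E[Z_w^+]\ge\frac{\rho(m-1)}2\sum_{i\in X\cap[m]}\left(w_i-\frac{8LM}{m}\right)^{+}\ge\frac{\rho(m-1)}2\bigl(w(X)-2M-8LM\bigr).
\]
The last bracket is at least $w(X)/2$.
\end{proof}

The next lemma is the central step. It bounds the probability of accepting a $k$-bit mutation that meets $[m]$ by the progress that $k$-bit mutations make in $u$ and $w$. It holds for each $k$ separately, which is why we need no assumption on the operator.

\begin{lemma}
\label{lem:pay}
Let $w(X)\le M/(4L)$ and $1\le k\le n$. Then
\[
\frac{kM}{n}\;\pr_k\bigl(\acc\text{ and }R\cap[m]\ne\emptyset\bigr)\le\E_k\bigl[(L\,Z_u+8L^3Z_w)\one_\acc\bigr]+\frac{17L^3\,w(X)}{n}.
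\]
\end{lemma}

\begin{proof}
Let $\mu=kM/n=\E_k[v(R)]$ and $Y=(\mu\,\one_{\{R\cap[m]\ne\emptyset\}}-L\,Z_u)\one_\acc$. We have to show that
\begin{equation}
\label{eq:goal}
\E_k[Y]\le8L^3\,\E_k[Z_w^+]+17L^3\,w(X)/n .
\end{equation}
Call a position $i$ \emph{big} if $w_i>\tau$. The vector $u$ is supported on the big positions, and $u_i\ge\tau$ for $i\in[m]$. If $w(X)\le\tau$, an accepted mutation contains no big position, and $Y=0$. So we assume $w(X)>\tau$, which implies $M>4L\tau$.

On the event $\acc$ we have
\begin{equation}
\label{eq:Zu}
Z_u=Z_w-Z_v\ge v(R)-2v(R\cap X)\ge-v(R\cap X).
\end{equation}
In particular, $Y\le2Ln\tau$ always holds. An event of probability at most $2/n^2$ therefore contributes at most $4L\tau/n\le L^3w(X)/n$ to $\E_k[Y]$. We discard one such event in each of the two cases below. To do so we use Lemma~\ref{lem:chernoff}, together with $\E_k[v(R\cap X)]\le k\,w(X)/n\le\mu/24$.

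\emph{(Case 1: $\mu\ge L\tau$)} Outside an event of probability at most $e^{-L/32}+2^{-L/4}\le2/n^2$, we have $v(R)>3\mu/4$ and $v(R\cap X)<\mu/4$. For an accepted mutation, \eqref{eq:Zu} then gives $Z_u\ge\mu/4$. Hence $Y\le0$, and \eqref{eq:goal} follows.

\emph{(Case 2: $\mu<L\tau$)} We discard the event $v(R\cap X)\ge L\tau$, which has probability at most $2^{-L}$. Let $\mathcal{F}$ be the event that $R$ is accepted and $R\setminus X$ contains a big position. On $\acc\setminus\mathcal{F}$ we have $Z_u=u(R\cap X)\ge\tau\,\one_{\{R\cap[m]\ne\emptyset\}}$, and so $Y\le0$. On $\mathcal{F}$, outside the discarded event, \eqref{eq:Zu} gives $Y\le L\tau+L^2\tau\le2L^2\tau$. Thus
\[
\E_k[Y]\le2L^2\tau\,\pr_k(\mathcal{F})+L^3w(X)/n ,
\]
and it remains to bound $\pr_k(\mathcal{F})$.

Suppose first that $k\le8L$. On $\mathcal{F}$ we have $w(R\cap X)>\tau$. Markov's inequality gives $\pr_k(\mathcal{F})\le8L\,w(X)/(n\tau)$, and \eqref{eq:goal} follows.

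Suppose now that $k>8L$. Then $M=\mu n/k<n\tau/8$, so fewer than $n/4$ positions have weight above $\tau/2$. Also $k=\mu n/M<n/4$. For each set $R$ in $\mathcal{F}$, fix a big position $b\in R\setminus X$. There are at least $n/2$ positions $j\notin R$ with $w_j\le\tau/2$. For each of them, the set $R'=(R\setminus\{b\})\cup\{j\}$ has size $k$, and its gain in $w$ is at least $w_b-w_j>\tau/2$.

Conversely, $R$ is determined by $R'$, $b$ and $j$. There are at most $M/\tau$ big positions, and $j\in R'$. So each $R'$ arises at most $kM/\tau=\mu n/\tau<Ln$ times. Double counting and Markov's inequality give
\[
\pr_k(\mathcal{F})\le2L\;\pr_k(Z_w>\tau/2)\le\frac{4L}{\tau}\,\E_k[Z_w^+].
\]
This proves~\eqref{eq:goal}.
\end{proof}

\subsection{A sharp upper bound on the run time.}

We can now combine the heavy and the light positions in a single potential.

\begin{theorem}
\label{thm:sharp}
Consider any unbiased mutation operator with $p_1>0$. On every linear function, the expected run time of the \ea is at most
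\[
\frac{n}{p_1}\left(\ln n+\bigo{(\ln n)^{2/3}+\ln\frac1{p_1}}\right).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general}, we may assume that $n$ is large and $p_1\ge1/n$. Set $K=(\ln n)^{1/3}$ and $\varepsilon=1/K$. Let $m\in\{0,\dots,n-1\}$ be minimal with $\rho(m)\le Kq$. Let $g$ be the vector of Lemma~\ref{lem:potential} for this $m$, with $\theta=w_n$ and $\lambda=\varepsilon q$. Then $g_j\ge1$ for all $j\in J$, and $\ln\Gamma\le2K^2$.

If $m=0$, single bit-flips and Lemma~\ref{lem:potential}(3) give $g(X)$ a drift of at least $(1-\varepsilon)q\,g(X)$. Since $g(X)\le n\Gamma$, the claim follows from Theorem~\ref{thm:drift}. So let $m\ge1$, in which case $\rho(m-1)>Kq$. We use the notation of Section~\ref{sec:large}, and we split the run into three phases.

\emph{(Phase 1)} This phase lasts until $w(X)<20LM$. By Lemma~\ref{lem:prefix}, the algorithm reaches $w(X)<\theta_m\le8n^2M$ in expected time $\mathcal{O}(\ln n/(Kq))$. By Lemma~\ref{lem:descent} and Theorem~\ref{thm:drift}, the rest of the phase satisfies the same bound. The total is $\mathcal{O}((\ln n)^{2/3}/q)$.

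\emph{(Phase 2)} This phase lasts until $w(X)\le M/(4L)$. Single bit-flips give a drift of at least $q\,w(X)$, so its expected length is $\mathcal{O}((\ln L)/q)=\mathcal{O}((\ln\ln n)/q)$.

\emph{(Phase 3)} From now on Lemma~\ref{lem:pay} applies. We use the potential
\[
\Phi(X)=g(X)+C\bigl(L\,u(X)+B\,w(X)\bigr),\qquad\text{where }C=\frac{L\Gamma n}{M}\text{ and }B=\frac{17L^3}{\varepsilon p_1}.
\]
It is linear, and a single bit-flip is accepted exactly when it repairs a wrong position. Hence single bit-flips contribute exactly $q\,\Phi(X)$ to the drift. We show that all other mutations together contribute at least $-\varepsilon q\,\Phi(X)$.

By Lemma~\ref{lem:potential}(3), the mutations that avoid $[m]$ increase $g(X)$ by at most $\varepsilon q\,g(X)$ in expectation.

For the remaining changes of $g(X)$, fix $k\ge2$, and let $\mathcal{H}$ be the event that $R$ is accepted and meets $[m]$. Let $j\in J\setminus X$ and $j'>j$. If a set $R$ in $\mathcal{H}$ contains $j$ but not $j'$, then replacing $j$ by $j'$ raises $Z_w$ by at least $w_j-w_{j'}\ge0$. The new set is again in $\mathcal{H}$. Therefore $\pr_k(\mathcal{H}\text{ and }j\in R)\le\pr_k(\mathcal{H}\text{ and }j'\in R)$. Summing over $j'\ge j$ gives
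\[
\pr_k(\mathcal{H}\text{ and }j\in R)\le\frac{k\,\pr_k(\mathcal{H})}{n-j+1}.
\]
Lemma~\ref{lem:potential}(2) and summation by parts give $\sum_{j\in J}g_j/(n-j+1)\le\Gamma\sum_{s=1}^n1/s\le L\Gamma$. Using Lemma~\ref{lem:pay} and $B\ge8L^3$, we obtain
\begin{align*}
\E_k\bigl[g(R\setminus X)\one_{\mathcal{H}}\bigr]
&\le L\Gamma k\,\pr_k(\mathcal{H})=C\,\frac{kM}{n}\,\pr_k(\mathcal{H})\\
&\le C\,\E_k\bigl[(L\,Z_u+B\,Z_w)\one_\acc\bigr]+\varepsilon q\,CB\,w(X).
\end{align*}
The first term in the last line is exactly the drift of $\Phi(X)-g(X)$ under $k$-bit mutations. We multiply by $p_k$ and sum over $k\ge2$. Together with the two contributions above, this shows that the drift of $\Phi$ is at least
\[
q\,\Phi(X)-\varepsilon q\,g(X)-\varepsilon q\,CB\,w(X)\ge(1-\varepsilon)\,q\,\Phi(X).
\]

If $X\ne\emptyset$, then $\Phi(X)\ge1$, because $g_j\ge1$ on $J$ and $nw_i/M\ge1$ on $[m]$. At the start of the phase, $\Phi(X)\le n\Gamma+2CB\cdot M/(4L)\le n\Gamma B$. By Theorem~\ref{thm:drift}, the expected length of the phase is at most
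\[
\frac{1+\ln n+2K^2+\ln B}{(1-\varepsilon)\,q}=\frac1q\left(\ln n+\bigo{(\ln n)^{2/3}+\ln\frac1{p_1}}\right).
\]
Adding the three phases proves the theorem.
\end{proof}

\subsection{A matching lower bound.}

For a fixed operator, the following bound is due to Doerr, Janett and Lengler~\cite{DJL24}. We include a short proof because we also need it for cyclic schedules. As in~\cite{LW12,DDY20,DJL24}, we track the distance to the optimum or to its complement.

\begin{lemma}
\label{lem:lower}
Consider a cyclic schedule of period $\ell\le n$ with $p:=\bar p_1+\bar p_{n-1}=n^{-o(1)}$. From a uniformly random initial solution, the \ea has expected run time at least $(1-o(1))\,n\ln n/p$ on every linear function.
\end{lemma}

\begin{proof}
Let $d(X)=\min\{|X|,n-|X|\}$ and $d_0=\lfloor pn/\ln^2n\rfloor$. Define $D_t=\min\{d_0,d(X_0),\dots,d(X_t)\}$ and $\psi(D)=\sum_{j=1}^D1/j$. We have $D_0=d_0=n^{1-o(1)}$ with probability $1-o(1)$, and so $\E[\psi(D_0)]\ge(1-o(1))\ln n$.

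Let $D=D_t\ge1$. We bound the expected decrease of $\psi(D_t)$ under a $k$-bit mutation, as if every offspring were accepted. Complementing $X$ or $R$ does not change $d(X\triangle R)$. We may thus assume $D\le|X|\le n/2$ and $1\le k\le n/2$.

If $k=1$, a decrease requires $|X|=D$. It has probability $D/n$ and size $1/D$, so the expected decrease is at most $1/n$.

If $2\le k<3D$, then $|X\triangle R|\le n-D$. A decrease requires $|X|<4D$ and $|R\cap X|\ge r:=\lfloor k/2\rfloor+1\ge2$. This has probability at most $\binom kr(4D/n)^r\le(16D/n)^r$. The decrease is at most $k\,\psi(D)/D\le2r\,\psi(D)/D$. Its expectation is therefore $\mathcal{O}(D\ln n/n^2)$.

If $k\ge3D$, each offspring has probability at most $1/\binom n{3D}$. At most $2\binom nD$ sets $S$ satisfy $d(S)<D$. A decrease thus has probability at most $2(4D/n)^{2D}\le32/n^2$, and its expectation is $\mathcal{O}(\ln n/n^2)$.

The case $k=1$ corresponds to flips of $1$ or $n-1$ bits. The other two cases contribute $o(p/n)$, because $D\le d_0$. Summing the drift up to the run time $T$ gives $\E[\psi(D_0)]\le(1+o(1))\frac pn(\E[T]+\ell)$, and the lemma follows.
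\end{proof}

\begin{corollary}
\label{cor:exact}
Consider an unbiased mutation operator with $p_1=n^{-o(1)}$ and $p_{n-1}=o(p_1)$. From a uniformly random initial solution, the \ea has expected run time $(1\pm o(1))\,n\ln n/p_1$ on every linear function.
\end{corollary}

The formula does not extend to polynomially small $p_1$. Let $p_1=n^{-c}$ for a constant $0<c<1$, and let $p_2=1-p_1$. On \onemax, a solution at distance $d$ is improved with probability at least $p_1d/n+p_2\,d(d-1)/n^2$. Summing the waiting times gives an expected run time of at most $(1-c+o(1))\,n\ln n/p_1$.

\section{Applications}
\label{sec:operators}

\subsection{A comparison of mutation operators.}

We recall two more definitions. The operator \fmut~\cite{DLMN17} draws $\alpha\in\{1,\dots,\lfloor n/2\rfloor\}$ with probability proportional to $\alpha^{-\beta}$, and then flips each bit independently with probability $\alpha/n$. The operator $\mathsf{cMut}(p)$ of Friedrich, Quinzan and Wagner~\cite{FQW18} flips one bit with probability $p$, and otherwise draws the number of flips uniformly from $\{2,\dots,n\}$. Let $\zeta(\beta)=\sum_{k\ge1}k^{-\beta}$.

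\begin{corollary}
\label{cor:operators}
Fix $\beta>1$ and $0<p<1$. On every linear function, the expected run time of the \ea from a uniformly random initial solution is
\begin{enumerate}[(1)]
\item $(1\pm o(1))\,\zeta(\beta)\,n\ln n$ with \pmut;
\item $(1\pm o(1))\,c_\beta\,n\ln n$ with \fmut, where $c_\beta=\zeta(\beta)\big/\sum_{\alpha\ge1}\alpha^{1-\beta}e^{-\alpha}$;
\item $(1\pm o(1))\,n\ln n/p$ with $\mathsf{cMut}(p)$;
\item $(1\pm o(1))\frac{e^c}{c}\,n\ln n$ with uniform mutation of rate $c/n$, for $1\le c=o(\log n)$;
\item $\Theta(n\log^2n)$ with the cyclic rates $2^j/n$, $0\le j\le\lceil\log_2n\rceil-2$, of Jansen and Wegener.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1) we have $p_1\to1/\zeta(\beta)$, and in (3) we have $p_1=p$. Uniform mutation of rate $c/n$ has $p_1=c(1-c/n)^{n-1}$. In (4) this is $(1+o(1))\,ce^{-c}=n^{-o(1)}$. In (2), averaging over the rate and dominated convergence give $p_1\to1/c_\beta$. In all four cases $p_{n-1}=o(p_1)$, so Corollary~\ref{cor:exact} applies.

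In (5) the period is $\ell=\Theta(\log n)$, and $\sum_j2^j(1-2^j/n)^{n-1}=\Theta(1)$. Hence $\bar p_1=\Theta(1/\log n)$, while $\bar p_{n-1}$ is exponentially small. The claim follows from Theorem~\ref{thm:cyclic} and Lemma~\ref{lem:lower}.
\end{proof}

\subsection{From modular to submodular functions.}

Viewed as set functions, linear functions are modular. One may ask whether Theorem~\ref{thm:general} extends to monotone submodular functions, where single bit-flips also lead straight to the optimum. It does not.

Let $f$ be any strictly monotone set function. Let $\sigma(S)$ be the number of distinct values of $f$ below $f(S)$, and set $\hat f(S)=1-2^{-\sigma(S)}$. Adding an element to $S$ increases $\hat f$ by an amount between $2^{-\sigma(S)-1}$ and $2^{-\sigma(S)}$. Since $\sigma(S')\ge\sigma(S)+1$ for $S'\supsetneq S$, the function $\hat f$ is submodular. The \ea behaves identically on $f$ and $\hat f$. Doerr et al.~\cite{DJSWZ13} construct strictly monotone functions on which uniform mutation of rate $c/n$ needs exponential time, for a large constant $c$. This operator has $p_1=\Theta(1)$.

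\section{Conclusions}

We have extended the $\mathcal{O}(n\log n/p_1)$ bound for linear functions to all unbiased mutation operators, and we have determined the leading constant without any assumption on the tail. For \pmut, the large jumps that yield the submodular guarantees of~\cite{FGQW18} cost asymptotically a factor of $\zeta(\beta)$ compared with single bit-flips, on every linear function. Our analysis requires the operator, or the cycle of operators, to be fixed in advance. It would be interesting to know which bound holds when the mutation strength may depend on the history of the run.

\begin{thebibliography}{99}

\bibitem{DDY20}
Doerr, B., Doerr, C., Yang, J.: Optimal parameter choices via precise black-box analysis. Theoretical Computer Science 801 (2020)

\bibitem{DG13}
Doerr, B., Goldberg, L.A.: Adaptive drift analysis. Algorithmica 65 (2013)

\bibitem{DJSWZ13}
Doerr, B., Jansen, T., Sudholt, D., Winzen, C., Zarges, C.: Mutation rate matters even when optimizing monotonic functions. Evolutionary Computation 21 (2013)

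\bibitem{DJW12}
Doerr, B., Johannsen, D., Winzen, C.: Multiplicative drift analysis. Algorithmica 64 (2012)

\bibitem{DLMN17}
Doerr, B., Le, H.P., Makhmara, R., Nguyen, T.D.: Fast genetic algorithms. In: Proc.\ of GECCO (2017)

\bibitem{DJL24}
Doerr, C., Janett, D.A., Lengler, J.: Tight runtime bounds for static unary unbiased evolutionary algorithms on linear functions. Algorithmica 86 (2024)

\bibitem{DJW02}
Droste, S., Jansen, T., Wegener, I.: On the analysis of the (1+1) evolutionary algorithm. Theoretical Computer Science 276 (2002)

\bibitem{FGQW18}
Friedrich, T., G\"obel, A., Quinzan, F., Wagner, M.: Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations. arXiv:1805.10902 (2018)

\bibitem{FQW18}
Friedrich, T., Quinzan, F., Wagner, M.: Escaping large deceptive basins of attraction with heavy-tailed mutation operators. In: Proc.\ of GECCO (2018)

\bibitem{HY04}
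He, J., Yao, X.: A study of drift analysis for estimating computation time of evolutionary algorithms. Natural Computing 3 (2004)

\bibitem{Hoe63}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58 (1963)

\bibitem{Jag11}
J\"agersk\"upper, J.: Combining Markov-chain analysis and drift analysis. Algorithmica 59 (2011)

\bibitem{JW06}
Jansen, T., Wegener, I.: On the analysis of a dynamic evolutionary algorithm. Journal of Discrete Algorithms 4 (2006)

\bibitem{LW12}
Lehre, P.K., Witt, C.: Black-box search by unbiased variation. Algorithmica 64 (2012)

\bibitem{MU05}
Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press (2005)

\bibitem{Witt13}
Witt, C.: Tight bounds on the optimization time of a randomized search heuristic on linear functions. Combinatorics, Probability and Computing 22 (2013)

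\end{thebibliography}

\end{document}
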